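# Locally Generic Laman Networks Need Not Be Bearing Rigid: Thresholds in Arbitrary Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far genericity can be relaxed in the theorem that Laman graphs are generically bearing rigid in arbitrary dimensions. We call a configuration $t$-generic if any $t$ of its nodes have algebraically independent coordinates. Let $\tau_d(n)$ be the least $t$ for which all $t$-generic Laman networks of $n$ nodes in $\mathbb R^d$ are bearing rigid. The main result is that, for $d\ge3$ and $n\ge2^d$, this threshold equals $2^{-d}n$ up to factors polynomial in $d$. Thus, in each fixed dimension, a Laman network can fail to be bearing rigid although every set containing up to a constant fraction of its nodes is generic. We also show that the size of the smallest non-rigid Laman network in general position is within a factor $3/2$ of an extremal function for girth. As a consequence, general position suffices for all Laman graphs on $n$ vertices if $d\ge2\log_2n$, and does not if $2\le d\le\log_2n-4$.

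## I. Introduction

A network of sensors or robots is bearing rigid when the directions of its edges fix its shape up to translation and scale. This property underlies bearing-based localization and formation control [2]. Zhao, Sun, Zelazo, Trinh and Ahn [1] proved that a network whose graph is Laman is bearing rigid for almost all configurations, in every dimension $d\ge2$.

Their theorem does not say which configurations must be avoided. The two small examples in [1] suggest a simple answer: a triangle fails when its nodes are collinear, and a four-cycle fails when its nodes are coplanar. One may therefore hope to replace "almost all configurations" by "all configurations in general position", or by some other condition that examines a few nodes at a time.

The main contribution of this paper is to determine how many nodes such a condition must examine together if it is to cover all Laman graphs. In the plane, the answer is at least $n-2$. In $\mathbb R^3$, it is still linear in $n$, but at most $\lceil 8n/9\rceil$. For $d\ge3$ and $n\ge2^d$, it is $2^{-d}n$ up to factors polynomial in $d$. The second contribution concerns general position. We show that the smallest counterexample in $\mathbb R^d$ has between $2^{d/2}$ and $12\cdot2^d$ nodes. Finding its size is equivalent, within a factor $3/2$, to the girth problem for graphs with $v$ vertices and $\frac32(v-1)$ edges.

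Earlier work treats mainly the fully generic case, which is described by Whiteley's theory of parallel redrawings [3]. Develin, Martin and Reiner [4] characterized the graphs whose edge directions are algebraically independent, and Enkosky and Martin [5] compared this property with girth. We apply the theorem of [4] to an auxiliary graph in one higher dimension. Particular non-generic placements have been studied for distance rigidity [6], [7]. The rigidity of affinely independent cycles is used in Kallay's work on indecomposable polytopes [8], and the generic planar rigidity of line graphs was studied by Jordán [9]. We know of no earlier bounds on the thresholds considered here beyond those given by small examples.

Our upper bound requires a small dense subgraph in a sparse graph. Janzer, Sudakov and Tomon [10], answering a question of Feige and Wagner, found such subgraphs when the target density is fixed and the average degree is sufficiently large. Here the average degree is about three and the target average degree tends to two, so we give a separate argument. Like theirs, it uses the counting idea of Bukh and Conlon [11] for unions of rooted trees.

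## II. Preliminaries

### A. Notations of Networks

A network $(\mathcal G,p)$ consists of a graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ nodes and distinct points $p_i\in\mathbb R^d$, where $d\ge2$. The graph is *Laman* if $|\mathcal E|=2n-3$ and any $k\ge2$ nodes span at most $2k-3$ edges. A family of points is *generic* if its coordinates are algebraically independent over $\mathbb Q$. It is in *general position* if any $d+1$ or fewer of the points are affinely independent.

The letters $H$ and $F$ denote auxiliary graphs, which may have parallel edges but no loops. We write $v(H)$ and $e(H)$ for their numbers of vertices and edges. Two parallel edges form a cycle of length two. The line graph $L(H)$ of a simple graph $H$ has the edges of $H$ as its nodes, two being adjacent when they share an end.

### B. Bearing Laplacian and Bearing Rigidity

The null space of the bearing Laplacian consists of the vectors $x=(x_i)_{i\in\mathcal V}$ such that $x_i-x_j$ is a multiple of $p_i-p_j$ for every edge $ij$. We call them *flexes*. A flex is *trivial* if there are $a\in\mathbb R$ and $b\in\mathbb R^d$ with $x_i=ap_i-b$ for all $i$. The network is *bearing rigid* exactly when all flexes are trivial [2]. Otherwise we call it *non-rigid*.

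**Lemma 1 (Laman Graphs [1, Thms. 1 and 2]).** *A Laman graph has a bearing rigid configuration in $\mathbb R^d$ for every $d\ge2$. A graph that has a bearing rigid configuration in $\mathbb R^2$ contains a Laman spanning subgraph.*

The entries of the bearing Laplacian are rational functions of $p$ over $\mathbb Q$. Hence every generic Laman network is bearing rigid.

### C. Results from Graph Theory

**Lemma 2 (Independence of Directions [4, Thm. 4.3]).** *Let $F$ be a simple graph in which every subgraph $F'$ with $v(F')\ge2$ satisfies $d\,e(F')<(d+1)(v(F')-1)$. Assign generic points $(a_u,b_u)\in\mathbb R\times\mathbb R^d$ to its vertices. Then the points $(b_u-b_w)/(a_u-a_w)$, indexed by the edges $uw$ of $F$, are generic.*

This is the cited theorem for a graphic matroid and lines in dimension $d+1$. It is stated there as Zariski density of the tuples of edge directions.

**Lemma 3 (Irregular Moore Bound [12, Thm. 1 and its proof]).** *Let $F$ be a simple graph of average degree at least $1+y$, where $y\ge1$.*

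*(a) If the girth is at least $2r$, then $v(F)\ge2\sum_{i=0}^{r-1}y^i$. If it is at least $2r+1$, then $v(F)\ge y^r+2\sum_{i=0}^{r-1}y^i$.*

*(b) If the minimum degree is at least two, then $F$ has at least $2e(F)y^{\ell-1}$ directed non-backtracking walks with $\ell$ edges.*

We also use two classical facts. For all $\delta,g\ge3$ there is a $\delta$-regular graph of girth at least $g$, and for $\delta=3$ there is one with at most $2^{g+1}$ vertices [13]. A simple graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph [14].

## III. Local Genericity of Configurations

This section introduces a scale of conditions that interpolates between general position and genericity.

**Definition 1 (Locally Generic Configurations).** A configuration is *$t$-generic* if every set of at most $t$ of its nodes is generic.

An $n$-generic configuration is generic, and a $(d+1)$-generic configuration is in general position. More generally, a $t$-generic configuration passes every test that requires a nonzero integer polynomial in at most $t$ nodes not to vanish. Typical tests exclude coplanar nodes, cospherical nodes, or parallel edges.

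**Definition 2 (Thresholds).** Let $\tau_d(n)$ be the least $t$ such that every $t$-generic Laman network of $n$ nodes in $\mathbb R^d$ is bearing rigid. Let $N(d)$ be the least number of nodes of a non-rigid Laman network in general position in $\mathbb R^d$.

In this notation, the main theorem of [1] says that $\tau_d(n)\le n$. Smaller upper bounds strengthen its "almost all" conclusion as follows.

**Lemma 4 (Random Configurations).** *Let $p$ be a random configuration in which any $\tau_d(n)$ nodes have a joint density. Then, almost surely, $(\mathcal G,p)$ is bearing rigid for every Laman graph $\mathcal G$ on these $n$ nodes.*

*Proof.* There are countably many nonzero integer polynomials in at most $\tau_d(n)$ nodes, and each vanishes with probability zero. ∎

## IV. Construction of Locally Generic Non-Rigid Networks

Both thresholds are governed by the following type of graph.

**Definition 3 (Dense Graphs).** A graph $F$ is *$d$-dense* if $v(F)\ge2$ and
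$$d\,e(F)\ge(d+1)(v(F)-1).$$
For $g\ge3$, let $\nu(g)$ be the least number of vertices of a $2$-dense graph of girth at least $g$.

A $2$-dense graph is $d$-dense for every $d\ge2$. Every $d$-dense graph contains a cycle. A cycle is itself $d$-dense exactly when its length is at most $d+1$.

**Definition 4 (Line Graph Construction).** Given a simple graph $H$, assign generic points $(a_u,b_u)\in\mathbb R\times\mathbb R^d$ to its vertices. Place the node $uw$ of $L(H)$ at
$$p_{uw}=\frac{b_u-b_w}{a_u-a_w}.\tag{1}$$

The positions in this network are the edge directions of a generic network in $\mathbb R^{d+1}$. When $H$ is a triangle, we recover the collinear triangle of [1]. When $H=K_{2,3}$ and $d=2$, we obtain the classical triangular prism in Desargues position.

The main result is the following. All its lower bounds come from Definition 4.

**Theorem 1 (Threshold for Local Genericity).** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge3$.*

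*(a) For every $d\ge3$,*
$$c\,d^{-4}\,2^{-d}n\ \le\ \tau_d(n)\ \le\ C\left(d^{12}\,2^{-d}n+d^3\right).$$

*(b) In the plane, $\tau_2(n)\ge3\lfloor n/3\rfloor$. For every $d\ge3$, $\tau_d(n)\le\left\lceil\frac{2(d+1)}{3d}\,n\right\rceil$.*

*(c) For every $d\ge2$, $\tau_d(n)\ge\log_2n-3$. If $d\ge2\log_2n$, then $\tau_d(n)\le\lceil2\log_2n\rceil+1$.*

For general position, the construction is optimal within a factor $3/2$.

**Theorem 2 (Threshold for General Position).** *For every $d\ge2$,*
$$2^{d/2}<\nu(d+2)\le N(d)\le\left\lceil\tfrac32\left(\nu(d+2)-1\right)\right\rceil\le12\cdot2^d.$$
*Every Laman network of $n$ nodes in general position in $\mathbb R^d$ is bearing rigid if $d\ge2\log_2n$. Some such network is non-rigid if $2\le d\le\log_2n-4$.*

**Example.** Let $H$ be the Petersen graph with one vertex deleted, and let $d=3$. This graph is $2$-dense, with nine vertices, twelve edges and girth five. A subgraph with two distinct cycles has at least eight edges, so no subgraph with at most seven edges is $3$-dense. Lemma 6 below then gives a non-rigid Laman network of twelve nodes in $\mathbb R^3$, any seven of which are generic.

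High connectivity does not remove the obstruction.

**Corollary 1.** *For all $d\ge2$ and all positive integers $t,\kappa$, there is a non-rigid $t$-generic network in $\mathbb R^d$ whose graph is $\kappa$-connected and contains a Laman spanning subgraph.*

The proofs of these three statements need several lemmas and are given in Section V.

## V. Proof of the Main Results

We begin with a description of flexes. Let $x$ be a flex of $(\mathcal G,p)$. For each edge $ij$ there is a unique $z=(a_z,b_z)\in\mathbb R\times\mathbb R^d$ such that
$$x_i=a_zp_i-b_z,\qquad x_j=a_zp_j-b_z.$$
We call $z$ the *label* of the edge. If $\mathcal G$ has no isolated node, then $x$ is trivial exactly when all labels agree. If distinct labels $z,z'$ occur on edges at node $i$, then
$$z-z'=(a_z-a_{z'})(1,p_i),\qquad a_z\ne a_{z'}.\tag{2}$$

### A. From Graphs to Non-Rigid Networks

**Lemma 5.** *Let $H$ be a simple graph with $v(H)\ge2$. Suppose that, for every $k$, each partition of its vertices into $k$ classes is crossed by at least $\frac32(k-1)$ edges. Define $p$ by (1). Then:*

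*(a) $(L(H),p)$ is non-rigid.*

*(b) If $H$ has no $d$-dense subgraph with at most $t$ edges, then $p$ is $t$-generic.*

*(c) $L(H)$ contains a Laman spanning subgraph.*

*Proof.* Part (b) is Lemma 2. Applied to two edges, that lemma also shows that the points (1) are distinct.

The partition condition gives minimum degree at least two. Put
$$x_{uw}=a_up_{uw}-b_u=a_wp_{uw}-b_w.$$
Then $x_{uw}-x_{uw'}=a_u(p_{uw}-p_{uw'})$, so $x$ is a flex. Every $(a_u,b_u)$ occurs as a label, so $x$ is nontrivial. This proves (a).

Part (c) is a known type of statement (compare [9]), and we include a short proof. Place the nodes of $L(H)$ generically in $\mathbb R^2$ and take any flex. Summing (2) around a non-collinear triangle shows that its three labels agree. Thus the clique of $L(H)$ belonging to a vertex $u$ of $H$ carries a single label $z_u\in\mathbb R^3$.

Suppose that $k\ge2$ distinct labels occur. At least $\frac32(k-1)$ edges $uw$ have $z_u\ne z_w$. Their positions have at least $3k-3$ algebraically independent coordinates. By (2), these positions are rational functions of the labels, invariant under a common translation or scaling of the labels. We may therefore take one label to be zero and the first coordinate of another to be one. Only $3k-4$ parameters remain, a contradiction. So the planar network is bearing rigid, and Lemma 1 gives (c). ∎

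**Lemma 6.** *Let $H$ be a simple $2$-dense graph that has no $d$-dense subgraph with at most $t$ edges. For every $n\ge\lceil\frac32(v(H)-1)\rceil$, there is a non-rigid $t$-generic Laman network of $n$ nodes in $\mathbb R^d$. In particular, $\tau_d(n)>t$.*

*Proof.* Replace $H$ by a minimal $2$-dense subgraph. Then $e(H)\le n$, and each nonempty proper vertex subset $U$ spans at most $\frac32(|U|-1)$ edges. Subtracting these bounds from $e(H)\ge\frac32(v(H)-1)$ gives the partition condition of Lemma 5.

A Laman spanning subgraph of $L(H)$ retains the nontrivial flex. Fix one of its edges, with label $(a,b)$. Add $n-e(H)$ nodes, each adjacent to both ends of this edge, with new coordinates algebraically independent over the old ones. The graph remains Laman and the configuration remains $t$-generic. The flex extends by $x_i=ap_i-b$. ∎

Taking $H$ to be a triangle gives $\tau_d(n)\ge3$ for all $n\ge3$. The next lemma supplies much better graphs by the probabilistic deletion method.

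**Lemma 7.** *Let $d\ge3$ and $K=270(d+1)^32^d$. For integers $r\ge1$ and $m\ge8dKr$, there is a simple $2$-dense graph on $2m$ vertices that has no $d$-dense subgraph with at most $r$ edges.*

*Proof.* Take four independent uniformly random perfect matchings between two sets of $m$ vertices, and color them $1,2,3,4$. Keep all edges of the first three colors. Keep each edge of color $4$ independently with probability $1/d$. The expected number of edges is $3m+m/d$.

Put $D=d+1$. Call a subgraph *bad* if it is connected, has minimum degree at least two, and has cycle rank $\rho=e-v+1\le r$ with $e\le D\rho$. A minimal $d$-dense graph is connected and has minimum degree at least two, and its density inequality is equivalent to $e\le D\rho$. Hence every $d$-dense subgraph with at most $r$ edges contains a bad subgraph.

We encode a bad subgraph by exploring it from a root, numbering the vertices as they are discovered. Each round starts at the lowest-numbered vertex with an unexplored edge. It follows unexplored edges until it first reaches a vertex already discovered. Each round raises the cycle rank by one, so there are $\rho$ rounds.

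The numbered graph is determined by the lengths of the rounds, their starting numbers, and their ending numbers. The lengths sum to at most $D\rho$, the starting numbers are nondecreasing, and all vertex numbers are at most $D\rho$. The number of codes is therefore at most
$$\binom{D\rho}{\rho}\binom{2D\rho}{\rho}(D\rho)^\rho\le(15D^3\rho)^\rho.$$

Next give the colors weights $w=(1,1,1,1/d)$, and give an edge coloring the product of the weights of its edges. Put $h=(1,1,1,3/2)$ and $\mu=2+3/(2d)$. Then $\sum_{j\ne i}w_jh_j\le\mu h_i$ for each color $i$. By induction, the color sequences of length $\ell$ with no two consecutive colors equal have total weight at most $(3+\frac3{2d})\mu^{\ell-1}\le\frac32\mu^\ell$. Since $\mu^D\le6\cdot2^d$, the proper edge colorings of a given code have total weight at most $(9\cdot2^d)^\rho$.

Fix a code, a proper coloring, and one of the $2m$ possible roots. Expose the matchings along the exploration, stopping if the result disagrees with the code. The last edge of each round must reach a prescribed vertex. This has conditional probability at most $1/(m-D\rho)\le2/m$. The probability that all explored edges are kept is the weight of the coloring. Thus the expected number of bad subgraphs is at most
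$$\sum_{\rho=1}^r2m\left(\frac{K\rho}{m}\right)^\rho\le2K\sum_{\rho\ge1}\rho\,2^{1-\rho}=8K\le\frac md.$$

Delete one edge from each bad subgraph. For some outcome at least $3m$ edges remain, so the remaining graph is $2$-dense. It is simple because a pair of parallel edges is bad. ∎

### B. From Non-Rigid Networks to Graphs

Throughout this subsection, fix a Laman network of $n$ nodes and a nontrivial flex $x$. Let $Z$ be its set of labels and let $k=|Z|$, so that $2\le k\le2n-3$. Let $Z_i$ be the set of labels at node $i$, and let $n_z$ be the number of nodes at which $z$ occurs.

Define the *label graph* $H$ on the vertex set $Z$ as follows. For each node $i$, insert a path through the elements of $Z_i$, and say that its edges *belong to* $i$. The Laman condition gives $2n-3\le\sum_z(2n_z-3)$. Therefore
$$e(H)=\sum_i(|Z_i|-1)=\sum_zn_z-n\ge\tfrac32(k-1),\tag{3}$$
and $H$ is $2$-dense.

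Let $I=\{(i,z):z\in Z_i\}$. For $J\subseteq I$, let $n(J)$ and $k(J)$ count the nodes and labels that occur in $J$. Call $J$ *heavy* if
$$k(J)\ge2\qquad\text{and}\qquad d\,(|J|-n(J))\ge(d+1)(k(J)-1).$$

For a subgraph $F\subseteq H$ without isolated vertices, let $J_F$ consist of the pairs $(i,z)$ such that $z$ is an end of an edge of $F$ belonging to $i$. The edges belonging to one node form a forest, so
$$|J_F|-n(J_F)\ge e(F),\qquad k(J_F)=v(F),\qquad n(J_F)\le e(F).\tag{4}$$
In particular, $J_F$ is heavy whenever $F$ is $d$-dense.

**Lemma 8.** *If $d\ge3$, the nodes occurring in a heavy set are not generic.*

*Proof.* We may assume that $J$ is a minimal heavy set. Consider the linear equations
$$\xi_i-a_z\pi_i+\beta_z=0,\qquad(i,z)\in J,\tag{5}$$
in the $2n(J)+k(J)$ scalar unknowns $\xi_i,\pi_i,\beta_z$.

We first show that these equations are independent. A dependence with coefficients $\omega_{iz}$ satisfies
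$$\sum_i\omega_{iz}=0\ \text{ for each }z,\qquad\sum_z\omega_{iz}=\sum_z\omega_{iz}a_z=0\ \text{ for each }i.$$
Suppose that its support $S$ is nonempty. Each label of $S$ occurs in at least two pairs. Each node of $S$ occurs in at least three pairs, because the numbers $a_z$ at a node are distinct by (2). Deleting one pair from $S$ therefore removes no node and no label. Moreover,
$$|S|-1-n(S)\ge\tfrac23|S|-1\ge\tfrac43k(S)-1\ge\tfrac{d+1}{d}(k(S)-1).$$
So $S$ with one pair deleted is heavy, contradicting minimality.

Since $|J|>n(J)$, some node has two labels in $J$, and two of the numbers $a_z$ differ. Replacing $x$ by $\alpha x+\gamma p$ with $\alpha\ne0$ changes each label $(a,b)$ to $(\alpha a+\gamma,\alpha b)$. We may thus assume that these two numbers are $0$ and $1$. The field $\mathbb K$ generated over $\mathbb Q$ by the $a_z$ occurring in $J$ then has transcendence degree at most $k(J)-2$.

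System (5) has the solution $\xi\equiv1$, $\pi\equiv0$, $\beta\equiv-1$. Hence the projection of its solution space to the $\pi$ coordinates has dimension at most $2n(J)+k(J)-|J|-1$. This projection has a basis over $\mathbb K$. It contains each of the $d$ coordinate vectors of the positions $p_i$, because $x_i=a_zp_i-b_z$. The coordinates of these positions therefore have transcendence degree at most
$$k(J)-2+d\,\big(2n(J)+k(J)-|J|-1\big)\le d\,n(J)-1,$$
where the inequality is heaviness. ∎

**Lemma 9.** *If $g\ge3$ and any $g-1$ or fewer nodes are affinely independent, then $n\ge\nu(g)$.*

*Proof.* Regard $I$ as a bipartite graph on nodes and labels. Summing (2) around a cycle of $I$ gives a nontrivial affine dependence among its nodes. So every cycle of $I$ contains at least $g$ nodes and at least $g$ labels.

If $F$ is a cycle of length $\ell$ in $H$, then (4) gives $|J_F|\ge n(J_F)+k(J_F)$. Thus $J_F$ contains a cycle with at most $\ell$ labels. It follows that $H$ has girth at least $g$. If $k\le n$, the lemma follows from (3).

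Suppose that $k>n$. Form a graph $H^*$ on the $n$ nodes by inserting, for each label, a path through the nodes at which it occurs. The same argument, with nodes and labels exchanged, shows that $H^*$ has girth at least $g$. Finally,
$$e(H^*)=e(H)+n-k\ge n+\tfrac12(k-3)\ge\tfrac32(n-1).$$
So $H^*$ is $2$-dense. ∎

### C. Small Dense Subgraphs

The first lemma adapts the counting argument of Bukh and Conlon [11] to paths. Put $Q=d(d+1)$.

**Lemma 10.** *Let $A$ be a set of $a\ge2$ vertices of a graph. Suppose that at least $Q(a-1)$ edges lie on paths of length at most $d$ with both ends in $A$. Then there is a $d$-dense subgraph with at most $Q(a-1)$ edges.*

*Proof.* Start with the vertex set $A$ and no edges. In each of $(d+1)(a-1)$ steps, add one of the given paths that is not yet contained in the subgraph. Such a path exists, because fewer than $Q(a-1)$ edges are present before each step.

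A step that adds $j$ edges has $1\le j\le d$ and adds at most $j-1$ vertices. It therefore raises $de-(d+1)(v-1)$ by at least $d+1-j\ge1$. This quantity starts at $-(d+1)(a-1)$, so it ends nonnegative. ∎

**Lemma 11.** *For $d\ge3$, every $2$-dense graph $H$ on $k$ vertices has a $d$-dense subgraph with $O(d^{12}2^{-d}k+d^3)$ edges. The implied constant is absolute.*

*Proof.* Delete edges until $m=e(H)=\lceil\frac32(k-1)\rceil$. Since $H$ itself is $d$-dense, we may assume that $m\ge d$ and $d\ge d_0$, where $d_0\ge20$ is a sufficiently large absolute constant. We may also assume that $H$ has no $d$-dense subgraph with at most $Q$ edges.

*Step 1: Degrees and short paths.* Split each vertex of degree $\delta>d$ into $\lceil\delta/d\rceil$ vertices of degree at most $d$, distributing its edges among them. The resulting graph $H'$ has $m$ edges, and
$$v(H')\le k+\frac{2m}d\le\left(\frac23+\frac3d\right)m\le m.$$
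A $d$-dense subgraph of $H'$ gives a $d$-dense subgraph of $H$ with the same edges. It therefore suffices to work in $H'$, which also has no $d$-dense subgraph with at most $Q$ edges.

In particular, $H'$ has girth at least $d+2$, so its non-backtracking walks of length at most $d$ are paths. We claim that
$$\text{at most }Q\text{ paths of a given length }j\le d\text{ join two given vertices.}\tag{6}$$
By Lemma 10 with $a=2$, the union of these paths has fewer than $Q$ edges, and hence at most $Q$ vertices. Each path is determined by its vertex in position $\lfloor j/2\rfloor$. Indeed, two distinct paths of length at most $\lceil d/2\rceil$ with the same ends would contain a cycle of length at most $d+1$. This proves (6).

*Step 2: Many edges branch in both directions.* Choose an absolute constant $c_1>0$ such that
$$\tfrac14(2-17/d)^{d-1}\ge c_12^d\qquad\text{for all }d\ge20.$$
Define $Y>0$ by $Y^2=c_12^d/(4d^2)$. We take $d_0$ large enough that $Y>1$.

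For a directed edge $\alpha$ of $H'$, let $f_j(\alpha)$ count the non-backtracking walks of length $j+1$ that begin with $\alpha$. Write $\bar\alpha$ for the reverse of $\alpha$. Call an edge *central* if, for some orientation $\alpha$ and some $j,j'\ge0$ with $j+j'=d-1$,
$$f_j(\alpha)\ge Y\qquad\text{and}\qquad f_{j'}(\bar\alpha)\ge Y.$$
We show that at least $m/d$ edges are central.

Suppose not, and delete the central edges. The remaining graph has average degree at least $3-17/d$ and satisfies $e-v\ge(\frac13-\frac4d)m\ge m/8$. Repeatedly deleting vertices of degree at most one preserves both bounds. Lemma 3(b) then gives at least $c_12^dm$ directed non-backtracking walks $\alpha_1,\dots,\alpha_d$ without central edges.

For such a walk, let $i$ be the least index with $f_{d-i}(\alpha_i)<Y$, where $f$ is still computed in $H'$. This index exists because $f_0=1$. At most $2mY$ walks have $i=1$. If $i>1$, then $f_{d-i+1}(\alpha_{i-1})\ge Y$. Since $\alpha_{i-1}$ is not central, $f_{i-2}(\bar\alpha_{i-1})<Y$. There are at most $2md$ choices for the pair $(\alpha_{i-1},\alpha_i)$, and then fewer than $Y$ choices for the rest of the walk on each side. Summing over $i$, we find at most
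$$2md^2Y^2=\tfrac12c_12^dm$$
walks, a contradiction.

*Step 3: Choosing the ends.* Put $y=Y/Q$ and
$$s=\left\lceil\frac{8dQm}{y^2}\right\rceil=O(d^92^{-d}m+1).$$
It suffices to find a $d$-dense subgraph with at most $8dQs$ edges. If $m\le8dQs$, take $H$ itself.

Otherwise, draw two independent samples, each consisting of $s$ independent uniformly random vertices of $H'$. Let $A$ be their union. By (6), the walks that witness a central edge reach at least $y$ distinct endpoints in each direction. If the first sample meets one endpoint set and the second sample meets the other, then the edge lies on a path of length $d$ with both ends in $A$. This has probability at least
$$\big(1-\exp(-sy/m)\big)^2\ge\tfrac14\min\{1,(sy/m)^2\}.$$
The expected number of edges on such paths is therefore at least
$$\min\left\{\frac m{4d},\ \frac{s^2y^2}{4dm}\right\}\ge2Qs.$$
Fix an outcome with at least $2Qs$ such edges. Then $2\le|A|\le2s$, and Lemma 10 gives a $d$-dense subgraph with at most $2Qs$ edges. ∎

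### D. Proofs of the Theorems

**Proof of Theorem 2.** Lemma 9 with $g=d+2$ gives $N(d)\ge\nu(d+2)$.

In a graph of girth at least $d+2$, every subgraph with at most $d+1$ edges is a forest and so is not $d$-dense. Lemma 6 therefore gives a non-rigid $(d+1)$-generic Laman network for every $n\ge\lceil\frac32(\nu(d+2)-1)\rceil$. This network is in general position. The cubic graphs of [13] give $\nu(d+2)\le2^{d+3}$, which proves the upper bounds on $N(d)$ and the assertion for $d\le\log_2n-4$.

It remains to bound $v=\nu(d+2)$ from below. An extremal graph has $v\ge4$ vertices and hence more than $v$ edges. So it contains three internally disjoint paths with common ends, or two cycles sharing at most one vertex. In either case $v\ge\frac32(d+2)-1>\frac32d$.

Its average degree is at least $1+y$, where $y=2-3/v$. Lemma 3(a) gives $v\ge2y^{d/2}$; for odd $d=2r-1$, use $y^r+2y^{r-1}\ge2y^{r-1/2}$. Bernoulli's inequality now yields
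$$v\ge2\cdot2^{d/2}\left(1-\frac{3d}{4v}\right)>2^{d/2}.$$
The assertion for $d\ge2\log_2n$ follows. ∎

**Proof of Theorem 1.**

*Part (a).* Put $m=\lfloor n/3\rfloor$ and $r=\lfloor m/(8dK)\rfloor$, with $K$ as in Lemma 7. If $r\ge1$, Lemmas 6 and 7 give $\tau_d(n)\ge r+1$. The same holds for $r=0$, since $\tau_d(n)\ge3$. Hence $\tau_d(n)\ge m/(8dK)$, which is the lower bound.

For the upper bound, take any non-rigid Laman network of $n$ nodes and a nontrivial flex. Its label graph is $2$-dense and has fewer than $2n$ vertices. Lemma 11 gives a $d$-dense subgraph $F$ with $O(d^{12}2^{-d}n+d^3)$ edges. After deleting isolated vertices, (4) shows that $J_F$ is heavy and involves at most $e(F)$ nodes. By Lemma 8, the configuration is not $e(F)$-generic.

*Part (b).* For the plane, put $j=\lfloor n/3\rfloor$. Take a ladder with $j$ rungs and join a new vertex $w$ to two diagonally opposite corners. For $j=1$, this means the two ends of the rung. The resulting graph has $2j+1$ vertices and $3j$ edges, so it is $2$-dense.

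We check that no proper subgraph is $2$-dense. Put $\phi=3(v-1)-2e$. A $2$-connected subgraph of the ladder has the vertex set of a run of consecutive rungs. Summing over blocks shows that every subgraph of the ladder with at least two vertices has $\phi\ge1$. Equality holds only for a single edge or a full subladder. Adding $w$ with at most one edge raises $\phi$, and adding it with both edges lowers $\phi$ by one. Thus $\phi\le0$ requires both edges at $w$ and the whole ladder. Lemma 6 with $t=3j-1$ gives $\tau_2(n)\ge3j$.

Now let $d\ge3$, and take a nontrivial flex of a Laman network. Choose the $\lceil\frac{2(d+1)}{3d}n\rceil$ nodes with the largest values of $|Z_i|$, and let $J$ consist of all their pairs in $I$. By (3),
$$|J|-n(J)\ge\frac{2(d+1)}{3d}\cdot\frac32(k-1)=\frac{d+1}{d}(k-1)>0.$$
So $J$ is heavy, and Lemma 8 shows that the chosen nodes are not generic.

*Part (c).* Put $g=\lfloor\log_2(n/3)\rfloor\ge\log_2n-3$. If $g\le3$, use $\tau_d(n)\ge3$. Otherwise, apply Lemma 6 with $t=g-1$ to a cubic graph of girth at least $g$ on at most $2^{g+1}$ vertices. This gives $\tau_d(n)\ge g$.

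Finally, suppose that $d\ge d'=\lceil2\log_2n\rceil$. In a $(d'+1)$-generic configuration, any $d'+1$ or fewer nodes are affinely independent. If a Laman network with this configuration were non-rigid, Lemma 9 and Theorem 2 would give $n\ge\nu(d'+2)>2^{d'/2}\ge n$, a contradiction. ∎

**Proof of Corollary 1.** Assume that $\kappa,t\ge3$. By [13] and [14], there is a $\kappa$-connected graph $H$ of girth greater than $t$. Each partition of its vertices into $k\ge2$ classes is crossed by at least $3k/2$ edges, so all three parts of Lemma 5 apply. The graph $L(H)$ is $\kappa$-connected because $H$ is $\kappa$-edge-connected. ∎

**Remark 1.** The examples of Lemma 6 do not depend on transcendental coordinates. Any $t$ of their nodes have coordinates that are algebraically independent rational functions of the free parameters. So, for any finite list of nonzero polynomial tests on at most $t$ nodes, rational parameters can be chosen that pass all the tests. Also, the Jacobian of these functions has full row rank almost everywhere. Independent Gaussian parameters therefore give a network that is almost surely non-rigid, although any $t$ of its nodes have a joint density. Thus the lower bounds of Theorem 1 also limit any improvement of Lemma 4.

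## VI. Discussion

We close with comments on the two thresholds.

The base $2$ in Theorem 1 comes from the Laman count. By (3), the labels of a nontrivial flex form a graph whose average degree is, up to a small error, at least three. Its non-backtracking walks therefore multiply at rate about two. Paths of length at most $d$ between selected labels impose more equations than they introduce parameters, and selecting roughly a $2^{-d}$ fraction of the labels produces enough such paths to force an algebraic dependence. Random, nearly cubic graphs show that this rate is the correct one.

For general position we have not determined the exponential rate of $N(d)$. By Theorem 2, it is the rate of $\nu(d+2)$, so finding it is a case of the open girth problem. The cubic graphs analyzed by Weiss [15] have arbitrarily large girth $g$ and at most $2^{3g/4+O(1)}$ vertices. They give $N(d)\le2^{3d/4+O(1)}$ for infinitely many $d$.

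Several questions remain. The powers of $d$ in Theorem 1(a) have not been optimized, and its upper bound improves on part (b) only for large $d$. In particular, the best constant for $\tau_3(n)/n$ is not known. Our thresholds also concern the worst Laman graph. Graphs built from an edge by vertex additions alone are bearing rigid whenever no three nodes are collinear, as the proof in [1] shows. It would be useful to compute the threshold of a given graph from its structure.
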